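\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\veps}{\varepsilon}

\begin{document}

\title{Polynomial-Time Approximation of Chance-Constrained Control for Finite-Input Piecewise Affine Systems under Independent Nondegenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study open-loop control of piecewise affine systems with an expected cost and a joint chance constraint, when the disturbance law is known only through samples. Fix a system, a bounded operating region, and a finite input set. Suppose that the disturbances are independent over time, have densities in a fixed totally bounded subset of $L^1$, and reach every state direction within a fixed number of steps. We give a randomized algorithm that meets the risk level $\veps$, with normalized cost within $\delta$ of the optimum at level $\veps-\delta$, in time polynomial in the horizon $H$ and in $1/\delta$. It uses $O(H/\delta^2)$ sampled disturbance sequences, which is optimal in the worst case. No stability, continuity, or mixing is assumed. The algorithm relies on one partition of the state space, whose size depends on neither $H$ nor $\delta$. The degree of the polynomial is linear in this size, and for time-varying systems this is unavoidable under the randomized exponential time hypothesis. For continuous inputs, under additional matching and regularity assumptions, the running time is quasi-polynomial.
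\end{abstract}

\section{Introduction}
At each sampling instant, a stochastic model predictive controller chooses an input sequence that has low expected cost and keeps the trajectory safe with a prescribed probability. For piecewise affine (PWA) systems, this leads to mixed-integer programs \cite{bemporad}, and basic control questions are intractable even without uncertainty \cite{blondel}.

Sampling-based methods \cite{luedtke,campi,blackmore} remove the need to know the disturbance law, but they leave the combinatorial problem in place. Cordiano, Jafarian, and De Schutter \cite{source} partition the domain of the whole disturbance sequence into $K$ cells and estimate the cell probabilities. They obtain a feasible solution, and an interval containing the optimal value, from a number of samples linear in $K$. Their performance bounds involve the size of the cells, and in general the number of cells of a given size is exponential in the horizon. So is the number of mode sequences in their mixed-integer program. They name better sample efficiency and faster solution of the PWA problem as directions for further work.

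One can partition the state space instead. For state-feedback design, this gives a finite Markov decision process \cite{abate,schmid}. The abstraction error accumulates over time, so the grid must be refined as the horizon or the accuracy grows. Moreover, choosing an input \emph{sequence} is an unobserved Markov decision problem, which is NP-complete when the number of states is part of the instance \cite{papa}. Such problems can be approximated efficiently if the reachable state distributions have a small covering number \cite{hsu}, and finite-memory approximations are accurate if the system forgets its initial distribution \cite{kara,golowich}. A PWA system with bounded noise need not forget, since it can have several attractors.

We show that the exponential dependence on the horizon can be removed without any forgetting property. To our knowledge, no subexponential algorithm was known under the assumptions below. The contributions are the following.

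\subsubsection{Arbitrary accuracy from a fixed partition}
Consider any system with finitely many inputs, bounded costs, and independent disturbances. Suppose that a partition into $K$ cells resolves each transition to within a small \emph{constant} in total variation. We prove that the last few inputs and cell probabilities then determine the future up to an error that is exponentially small in their number. This gives an approximation scheme whose running time is polynomial in the horizon and the inverse accuracy, with degree $O(K)$ for a fixed input set (Theorems~\ref{th:feas}--\ref{th:time}).

\subsubsection{Linear sample size}
The number of sampled sequences is linear in the horizon. The scheme compares probabilities at a finer precision than so few samples can provide, and the empirical transitions are atomic, so the resolution condition can fail for them. We resolve both difficulties by showing that the empirical system inherits the exponential decay in a weak form (Lemma~\ref{lem:contr}).

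\subsubsection{PWA systems}
On a bounded operating region, a suitable partition exists whenever the disturbances have densities in a totally bounded family and reach all state directions (Theorem~\ref{th:pwa}). Continuous inputs are handled in quasi-polynomial time if the modes depend only on the state, the inputs act in the range of the disturbances, and the densities and costs are regular (Corollary~\ref{cor:cont}).

\subsubsection{Lower bounds}
The sample size is optimal in the horizon and the accuracy. Under the randomized exponential time hypothesis, the exponent of the running time has the optimal order on a class of scalar time-varying systems. Independence over time, which \cite{source} does not require, cannot be dropped unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{th:lower}).

Several ideas are borrowed. The fact that finitely many local averages can determine an infinite-dimensional evolution is known from fluid dynamics \cite{jones}. Our counting argument adapts the covering argument for exponential attractors \cite{emz}. List trimming goes back to \cite{ibarra}, and products of empirical marginals are studied, e.g., in \cite{guo}. The observation that noise can reduce computational complexity appears in \cite{bgr}, for invariant measures of uncontrolled systems.

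Section~\ref{sec:prob} states the problem, and Section~\ref{sec:scheme} describes the scheme, which is analyzed in Section~\ref{sec:main}. Section~\ref{sec:disc} treats PWA systems and lower bounds. The lemmas are proved in the Appendix.

\section{Preliminaries and problem formulation}\label{sec:prob}

\subsection{Mathematical notation}
All sets and functions are measurable. For a signed measure $\nu$, we write $\|\nu\|$ for the total mass of $|\nu|$, and $\nu g=\int g\,d\nu$. A kernel $P$ acts on functions by $(Pg)(z)=\int P(z,dz')g(z')$ and on measures by $(\nu P)g=\nu(Pg)$. An empty product of kernels is the identity $I$. The floor of a vector is taken entrywise, $\log$ is the natural logarithm, and $\min\emptyset=+\infty$.

\subsection{Problem formulation}
We first work with a general system on a state space $\mathcal Z$:
\begin{equation}\label{eq:sys}
z_{t+1}=f_t(z_t,u_t,\eta_t),\qquad t=0,\dots,T-1.
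\end{equation}
The state $z_0$ is given, $\eta_t$ is random, and $u_t$ belongs to a set $\U$ with $q\geq2$ elements. We call an input sequence $w=(u_0,\dots,u_{t-1})$ a \emph{word} of length $t$, and write $w|b$ for its prefix of length $b$.

We are given a failure set $\mathcal B\subseteq\mathcal Z$ and stage costs $\ell_t\geq0$, normalized so that $\sum_t\sup\ell_t\leq1$. For $w\in\U^T$, let
\[
J(w)=\E\sum_{t=0}^{T-1}\ell_t(z_t,u_t,\eta_t),\qquad V(w)=\P(z_T\in\mathcal B).
\]
A joint constraint over the horizon takes this form once the state includes a bit that records past violations. The chance-constrained problem is
\[
\mathrm{CP}_\veps:\quad \min_{w\in\U^T}J(w)\quad\text{s.t.}\quad V(w)\leq\veps,
\]
and its optimal value is $J^\star_\veps$. Running times count arithmetic operations, random draws, and evaluations of $f_t$, $\ell_t$, and set memberships.

\section{State partitioning}\label{sec:scheme}

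\subsection{Partitioning scheme}
Let $P_{t,u}(z,\cdot)$ be the law of $f_t(z,u,\eta_t)$.

\begin{assumption}\label{as:ind}
The disturbances $\eta_0,\dots,\eta_{T-1}$ are independent. Their laws are unknown and may differ. We observe $N$ independent copies $(\eta^{(i)}_0,\dots,\eta^{(i)}_{T-1})$ of the sequence.
\end{assumption}

\begin{assumption}\label{as:part}
We are given $\kappa\in(0,1/24]$ and a partition $\D^{(1)},\dots,\D^{(K)}$ of $\mathcal Z$. There are probability measures $\rho_1,\dots,\rho_K$, possibly unknown, such that for all $t,u,z$,
\begin{equation}\label{eq:res}
\Big\|P_{t,u}(z,\cdot)-\sum_{j=1}^KP_{t,u}(z,\D^{(j)})\rho_j\Big\|\leq\kappa.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:N}
The accuracy $\delta\in(0,\kappa]$ and the confidence parameter $\beta\in(0,1)$ satisfy
\[
N\geq\frac{80\,\Xi}{\delta^2},\qquad \Xi:=T\log q+K+\log\frac1\beta.
\]
\end{assumption}

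We stress that $\kappa$ can remain equal to $1/24$ as $T\to\infty$ and $\delta\to0$. A finite-state abstraction on such a partition has an error bound of order $T\kappa$, which says nothing for long horizons. Note also that \eqref{eq:res} is not a mixing condition: every finite-state system satisfies it with singleton cells.

The \emph{recombined system} is \eqref{eq:sys} with each $\eta_t$ drawn uniformly from $\eta_t^{(1)},\dots,\eta_t^{(N)}$, independently over $t$. For a word $w$ of length $t$, let $\hat\mu_w$ be the law of $z_t$ in this system. Let $\hat p(w)\in\R^K$ be its vector of cell probabilities, and let $\hat J(w)$ be the expected cost of the first $t$ stages. For $t=T$, put $\hat V(w)=\hat\mu_w(\mathcal B)$.

We use the parameters
\[
\tau=\frac{\delta}{32T},\ \ \alpha=\frac1{12\kappa},\ \ L=\Big\lceil\log_\alpha\frac1\tau\Big\rceil,\ \ M=\Big\lceil\frac{10\,\Xi}{\tau^2}\Big\rceil,
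\]
which satisfy $2\leq\alpha\leq1/\tau$. Draw $M$ independent disturbance sequences for the recombined system, once and for all. This requires no further data. Simulating a word $w$ along these sequences gives sample averages $\tilde p(w)$, $\tilde J(w)$, and $\tilde V(w)$.

For a word $w$ of length $t$, let $a=\max\{t-L,0\}$. The \emph{signature} of $w$ is the list of entries
\begin{equation}\label{eq:sig}
\Big(u_{b-1},\ \Big\lfloor\frac{K\,\tilde p(w|b)}{\alpha^{t-b}\tau}\Big\rfloor\Big),\qquad b=a+1,\dots,t.
\end{equation}
It records the recent inputs and cell probabilities, with a precision that decreases geometrically with age. The scheme is as follows.
\begin{enumerate}
\item Let $\Lc_0$ contain only the empty word.
\item For $t=1,\dots,T$, append each $u\in\U$ to each word of $\Lc_{t-1}$. Among the resulting words with the same signature, keep one with the smallest $\tilde J$. The kept words form $\Lc_t$.
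\item For $\veps'=\veps\pm\delta/2$, solve by inspection
\[
\mathrm{PP}_{\veps'}:\quad\min_{w\in\Lc_T}\tilde J(w)\quad\text{s.t.}\quad\tilde V(w)\leq\veps',
\]
with value $\tilde J^\star_{\veps'}$. Return a minimizer $\hat w$ of $\mathrm{PP}_{\veps-\delta/2}$, if there is one, together with
\[
\underline J=\tilde J^\star_{\veps+\delta/2}-\delta/2,\qquad \overline J=\tilde J^\star_{\veps-\delta/2}+\delta/2.
\]
\end{enumerate}
The simulated states are never rounded. The partition only decides which words are compared with each other.

\subsection{Probabilistic error}
Probabilities below refer to both the data and the $M$ simulated sequences. The first lemma bounds the two sampling errors.

\begin{lemma}\label{lem:sample}
Under Assumptions \ref{as:ind} and \ref{as:N}, the following hold with probability at least $1-2\beta/3$:
\begin{gather}
|\hat V(w)-V(w)|,\ |\hat J(w)-J(w)|\leq\delta/8,\label{eq:e1}\\
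\|\tilde p(w)-\hat p(w)\|_1,\ |\tilde J(w)-\hat J(w)|,\ |\tilde V(w)-\hat V(w)|\leq\tau,\label{eq:e2}
\end{gather}
each for all words $w$ for which it is defined.
\end{lemma}

We will replace one word by another $T$ times, so we cannot afford the error \eqref{eq:e1} at each replacement. We therefore analyze the replacements entirely in the recombined system.

Let $\hat P_{t,u}$ be the kernels of that system, and define the kernel $\Pi$ by $\Pi(z,\cdot)=\rho_j$ for $z\in\D^{(j)}$. For $w\in\U^T$ and $0\leq a\leq b\leq T$, put
\[
\hat R_{t,u}=\hat P_{t,u}(I-\Pi),\qquad \hat R^w_{a:b}=\hat R_{a,u_a}\cdots\hat R_{b-1,u_{b-1}}.
\]
Let $\G_b(w)$ consist of the following functions of $z$, defined for the recombined system started from $z_b=z$ with inputs $u_b,\dots,u_{T-1}$:
\begin{itemize}
\item the probability that $z_T\in\mathcal B$;
\item the expected cost of stages $b,\dots,T-1$;
\item if $b<T$, the $2^K$ functions $\hat P_{b,u_b}\chi$, where $\chi$ has a constant value $\pm1$ on each cell.
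\end{itemize}
These functions take values in $[-1,1]$, and they depend only on the inputs and data of stages $b,\dots,T-1$.

The rows of $\hat R_{t,u}$ can have norm $2$ for every $N$. The next lemma shows that their products still decay on the measures and functions that we need.

\begin{lemma}\label{lem:contr}
Under Assumptions \ref{as:ind}--\ref{as:N}, with probability at least $1-\beta/3$,
\begin{equation}\label{eq:contr}
|\mu\hat R^w_{a:b}\,g|\leq(6\kappa)^{b-a}=(2\alpha)^{-(b-a)}
\end{equation}
for all $w\in\U^T$, $0\leq a\leq b\leq T$, $g\in\G_b(w)$, and $\mu\in\{\hat\mu_{w|a},\rho_1,\dots,\rho_K\}$.
\end{lemma}

\section{Feasibility and performance analysis}\label{sec:main}
Let $\mathcal E$ be the event that \eqref{eq:e1}--\eqref{eq:contr} hold. Under Assumptions \ref{as:ind}--\ref{as:N}, we have $\P(\mathcal E)\geq1-\beta$.

\subsection{Probabilistic feasibility}
Feasibility holds for any partition, whether or not it satisfies \eqref{eq:res}.

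\begin{theorem}\label{th:feas}
Under Assumptions \ref{as:ind} and \ref{as:N}, with probability at least $1-\beta$, every feasible word of $\mathrm{PP}_{\veps-\delta/2}$ satisfies $V(w)\leq\veps$.
\end{theorem}
\begin{proof}
Since $\delta/8+\tau\leq\delta/2$, \eqref{eq:e1} and \eqref{eq:e2} give
\begin{equation}\label{eq:close}
|\tilde V(w)-V(w)|,\ |\tilde J(w)-J(w)|\leq\delta/2
\end{equation}
for all $w\in\U^T$. The claim follows.
\end{proof}

\subsection{Probabilistic performance bounds}
The following lemma states that a signature determines the future, and that an initial part of it does so with a lower precision.

\begin{lemma}\label{lem:merge}
Suppose that $\mathcal E$ holds. Let $w,w'$ be words of length $t$, let $a=\max\{t-L,0\}$, and let $a\leq b\leq t$. If the entries $a+1,\dots,b$ of their signatures agree, then
\[
|(\hat\mu_{w|b}-\hat\mu_{w'|b})\,g|\leq8\alpha^{t-b}\tau
\]
for all $v\in\U^T$ and $g\in\G_b(v)$.
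\end{lemma}

\begin{theorem}\label{th:perf}
Let Assumptions \ref{as:ind}--\ref{as:N} hold. On $\mathcal E$, and hence with probability at least $1-\beta$, we have for every $\veps$
\begin{equation}\label{eq:perf}
J^\star_{\veps+\delta}-\delta\ \leq\ \underline J\ \leq\ J^\star_\veps\ \leq\ \overline J\ \leq\ J^\star_{\veps-\delta}+\delta.
\end{equation}
If $\mathrm{CP}_{\veps-\delta}$ is feasible, then $\hat w$ exists and
\begin{equation}\label{eq:goal}
V(\hat w)\leq\veps,\qquad J(\hat w)\leq J^\star_{\veps-\delta}+\delta.
\end{equation}
\end{theorem}
\begin{proof}
Fix $v\in\U^T$. We construct words $v^0=v,v^1,\dots,v^T$ in $\U^T$ with $v^t|t\in\Lc_t$. Given $v^{t-1}$, its prefix $w'=v^{t-1}|t$ is examined in step 2. Hence $\Lc_t$ contains a word $w$ with the same signature and with $\tilde J(w)\leq\tilde J(w')$. Obtain $v^t$ from $v^{t-1}$ by replacing $w'$ with $w$.

The recombined system is Markov, and the two words have the same inputs from stage $t$ on. By Lemma~\ref{lem:merge} with $b=t$, the replacement changes both the failure probability and the remaining cost by at most $8\tau$. By \eqref{eq:e2}, $\hat J(w)\leq\hat J(w')+2\tau$. Summing over $t$ gives
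\[
\hat V(v^T)\leq\hat V(v)+8T\tau,\qquad \hat J(v^T)\leq\hat J(v)+10T\tau.
\]
Now apply \eqref{eq:e1} to $v$ and \eqref{eq:e2} to $v^T$. Since $\delta/8+11T\tau\leq\delta/2$, the word $v^T\in\Lc_T$ satisfies
\[
\tilde V(v^T)\leq V(v)+\delta/2,\qquad\tilde J(v^T)\leq J(v)+\delta/2.
\]
Choosing $v$ optimal for $\mathrm{CP}_\veps$ gives the second inequality in \eqref{eq:perf}. Choosing it optimal for $\mathrm{CP}_{\veps-\delta}$ gives the fourth, and shows that $\hat w$ exists. Each inequality is trivial if the corresponding problem is infeasible.

By \eqref{eq:close}, a minimizer of $\mathrm{PP}_{\veps+\delta/2}$ has $V\leq\veps+\delta$ and $J\leq\underline J+\delta$, which gives the first inequality. Likewise, $V(\hat w)\leq\veps$ and $J(\hat w)\leq\overline J$. This gives the third inequality and \eqref{eq:goal}.
\end{proof}

\subsection{Computational complexity}
Counting the entries of \eqref{eq:sig} separately would give $\exp(O(K\log^2(1/\tau)))$ signatures for fixed $q$ and $\kappa$. The true number is polynomial, because each entry is almost determined by the earlier ones.

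\begin{theorem}\label{th:time}
Let Assumptions \ref{as:ind}--\ref{as:N} hold. On $\mathcal E$, we have
$|\Lc_t|\leq(32T/\delta)^{14K+2\log_\alpha q}$ for all $t$, and the scheme runs in time
\begin{equation}\label{eq:time}
(T/\delta)^{O\left(K+\frac{\log q}{\log(1/\kappa)}\right)}\log(2/\beta),
\end{equation}
where the implied constant is absolute.
\end{theorem}
\begin{proof}
Fix $t$, and let $a\leq b<t$ with $a$ as in \eqref{eq:sig}. Consider two words $w,w'$ of length $t$ with the same entries $a+1,\dots,b$ and the same input $u_b$. By Lemma~\ref{lem:merge},
\begin{align*}
&\|\hat p(w|b+1)-\hat p(w'|b+1)\|_1\\
&\qquad=\max_\chi\,(\hat\mu_{w|b}-\hat\mu_{w'|b})\hat P_{b,u_b}\chi\leq8\alpha^{t-b}\tau.
\end{align*}
Passing to $\tilde p$ adds at most $2\tau$. The integer vectors in entry $b+1$ are therefore at $\ell_1$ distance at most $(8\alpha+2)K+K\leq10\alpha K$.

The number of vectors in $\mathbb Z^K$ with $\ell_1$ norm at most $10\alpha K$ is bounded by
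\[
2^K\binom{\lfloor10\alpha K\rfloor+K}{K}\leq\big(2e(10\alpha+1)\big)^K\leq\alpha^{7K},
\]
since $\alpha\geq2$. Each entry thus has at most $q\alpha^{7K}$ possible values given the earlier entries, and there are at most $(q\alpha^{7K})^L$ signatures. The bound on $|\Lc_t|$ follows from $\alpha^L\leq\alpha/\tau\leq\tau^{-2}$.

The scheme examines at most $Tq\max_t|\Lc_t|$ words. Each requires $O(T(M+K))$ operations, and equal signatures are found by sorting. Since $\log\alpha\geq\frac15\log(1/\kappa)$ and $T/\delta\geq1/\kappa\geq24$, all factors are absorbed in \eqref{eq:time}.
\end{proof}

\section{Application and discussion of the results}\label{sec:disc}

\subsection{Application: Optimal control of PWA systems}
As in \cite{source}, consider the dynamics
\begin{equation}\label{eq:pwa}
s_{k+1}=A_ls_k+B_lu_k+v_l+C_l\eta_k\ \text{ if }(s_k,u_k,\eta_k)\in\Omega_l
\end{equation}
for $k=0,\dots,H-1$, with $s_k\in\R^n$ and $\eta_k\in\R^{n_\eta}$. The convex polyhedra $\Omega_1,\dots,\Omega_m$ need not be closed, and they partition the space. The dynamics may be discontinuous and unstable.

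The operating region is a cube $\D\subset\R^n$ that contains $s_0$. A trajectory that leaves $\D$ moves to an absorbing state $\dagger$. If $\D$ contains all reachable states, this convention has no effect. Given convex safe sets $\mathcal S_k\subseteq\D$ and costs $c_k$ with values in $[0,1]$, also defined at $\dagger$, we put
\begin{align*}
J&=\frac1H\,\E\sum_{k=0}^{H-1}c_k(s_k,u_k,s_{k+1}),\\
V&=1-\P(s_k\in\mathcal S_k,\ k=1,\dots,H).
\end{align*}

\begin{assumption}\label{as:pwa}
1) There is $r\geq1$ such that, for every $h\in\{1,\dots,m\}^r$, the matrix
\[
\Gamma_h=[\,A_{h_r}\cdots A_{h_2}C_{h_1}\ \ \cdots\ \ A_{h_r}C_{h_{r-1}}\ \ C_{h_r}\,]
\]
has rank $n$. 2) The $\eta_k$ are independent, and their densities belong to a totally bounded set $\mathcal P\subset L^1(\R^{n_\eta})$.
\end{assumption}

The second condition holds, in particular, for independent and identically distributed noise with any density. We call $\mathcal P$ \emph{regular} if its members are uniformly bounded, are supported in a common ball, and satisfy $\|p(\cdot+\zeta)-p\|_1\leq c\|\zeta\|_2$ with a common constant $c$.

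To obtain the form \eqref{eq:sys}, let $\mathcal Z=(\D\times\{0,1\})\cup\{\dagger\}$, where the bit records whether a violation has occurred. Let $\mathcal B=(\D\times\{1\})\cup\{\dagger\}$. For $H\geq r$, group the steps into $T=\lfloor H/r\rfloor$ stages, each with between $r$ and $2r-1$ steps. A stage input is a $2r$-tuple of inputs, whose unused entries are ignored. A \emph{grid partition} divides both copies of $\D$ into equal cubes and has $\{\dagger\}$ as its last cell.

\begin{lemma}\label{lem:pwa}
Under Assumption~\ref{as:pwa}, for every $\kappa\in(0,1/24]$ some grid partition satisfies Assumption~\ref{as:part}. It depends only on $\kappa$, $r$, $\D$, $\mathcal P$, and the matrices $A_l,C_l$. If $\mathcal P$ is regular, one can take $K=O(\kappa^{-n})$.
\end{lemma}

This leads to our main result.

\begin{theorem}\label{th:pwa}
Fix a system \eqref{eq:pwa}, a cube $\D$, a finite input set, and a family $\mathcal P$, such that Assumption~\ref{as:pwa} holds. There are a constant $C$ and a grid partition with the following property. For all $H\geq r$, $\veps,\beta\in(0,1)$, and $\delta\in(0,1/24]$, and for all initial states, safe sets, and costs as above, the scheme uses at most
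\[
C\,\frac{H+\log(1/\beta)}{\delta^2}
\]
sampled disturbance sequences. With probability at least $1-\beta$, it runs in time $(H/\delta)^C\log(2/\beta)$ and the conclusions of Theorem~\ref{th:perf} hold.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:pwa} with $\kappa=1/24$. Then $K$ and $q$ are constants, $T\leq H$, and the stage disturbances are independent. Theorems \ref{th:perf} and \ref{th:time} give the claim.
\end{proof}

\begin{corollary}\label{cor:cont}
In Theorem~\ref{th:pwa}, let the input set be a fixed bounded polytope instead. Suppose that the mode depends only on $s_k$, that the range of $B_l$ lies in the range of $C_l$ for all $l$, that $\mathcal P$ is regular, and that the $c_k$ are Lipschitz in $u$ with a fixed constant. Let $\Lambda=\log(H/\delta)$. If $\mathrm{CP}_{\veps-\delta}$ is feasible, then with probability at least $1-\beta$ an input sequence satisfying \eqref{eq:goal} is found in time
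\[
(H/\delta)^{O(\Lambda/\log\Lambda)}\log(2/\beta),
\]
from $O\big(\Lambda(H\Lambda+\log(1/\beta))/\delta^2\big)$ sampled sequences.
\end{corollary}
\begin{proof}
Given the state, changing the input from $u$ to $u'$ has the same effect as translating $\eta_k$ by $O(\|u-u'\|_2)$. By regularity, the transition law changes by $O(\|u-u'\|_2)$ in total variation. These errors add over the $H$ steps. Rounding all inputs to a net of mesh $c\delta/H$, for a small constant $c$, therefore changes $V$ and $J$ by at most $\delta/2$. For this net, $\log q=O(\Lambda)$.

Take $\kappa=\Lambda^{-1/(2n)}/24$, so that $K=O(\sqrt\Lambda)$ by Lemma~\ref{lem:pwa}. Apply Theorems \ref{th:perf} and \ref{th:time} with accuracy $\min\{\delta/2,\kappa\}$.
\end{proof}

The matrices of the numerical example in \cite{source} satisfy the rank condition with $r=2$, as well as the range condition. The disturbance used there is correlated over time, however, and our results do not cover it.

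\subsection{Limits of tractability}
We say that an algorithm \emph{solves} $\mathrm{CP}_\veps$ to accuracy $\delta$ if, whenever $\mathrm{CP}_{\veps-\delta}$ is feasible, it returns a word satisfying \eqref{eq:goal} with probability at least $3/4$. We use two test classes.

The first is the single linear system
\begin{equation}\label{eq:toy}
s_{t+1}=u_t+\eta_t,\quad u_t\in\{\pm1\},\quad \eta_t=\xi_t+\zeta_t,
\end{equation}
with $\D=[-3,3]$, safe set $[-3/2,3/2]$, and zero cost. Here $\xi_t\in\{0,\pm1\}$, and the $\zeta_t$ are uniform on $[-1/4,1/4]$ and independent of everything else. Step $t$ causes a violation exactly when $\xi_t=u_t$. Every marginal density is a mixture of three fixed densities, so Theorem~\ref{th:pwa} applies if the $\xi_t$ are independent.

The second class consists of the \emph{scalar instances of width} $W\in\mathbb Z_{>0}$:
\[
s_{t+1}=\phi_t(s_t,u_t)+\eta_t,\qquad\D=[0,W].
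\]
The $\eta_t$ are independent and uniform on $[0,1]$, and the safe sets are intervals. The maps $\phi_t(\cdot,u)$ and costs $\ell_t(\cdot,u)$ are piecewise constant, with explicitly listed rational data.

On a grid of mesh $\Delta$, the transition densities of a scalar instance take the values $0$ and $1$, and are constant on all but four grid intervals. Hence \eqref{eq:res} holds with $\kappa=4\Delta$ and $K=O(W/\kappa)$. For $q=2$, Theorem~\ref{th:time} gives time $(T/\delta)^{O(W)}$. For $W=2$ and $q\leq T/\delta$, taking $\kappa$ of order $\Lambda^{-1/2}$ gives time $(T/\delta)^{O(\Lambda/\log\Lambda)}$, where now $\Lambda=\log(T/\delta)$.

The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT with $d$ variables in time $O(2^{cd})$. We use the following consequence of the sparsification lemma \cite{ipz} and the linear-size reduction to 1-in-3-SAT \cite{schaefer}. Under rETH, there is $c_0>0$ such that no bounded-error algorithm decides in time $O(2^{c_0d})$ whether
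\begin{equation}\label{eq:sat}
Ey=\mathbf 1\quad\text{for some }y\in\{0,1\}^d,
\end{equation}
where $E\in\{0,1\}^{d\times d}$ has at most three ones per row.

The next lemma stores an integer vector in the distribution of a scalar state.

\begin{lemma}\label{lem:gadget}
Let $k,Y,T_0$ be positive integers, and let $x_t:\U\to\mathbb Z^k$ satisfy $\|x_t(u)\|_\infty\leq Y$ for $t=1,\dots,T_0$. Let $(W,\vartheta)$ be $(k+1,1)$ or $(2,2k)$, and put $\bar c=9k^2Y^2T_0\vartheta^{T_0}$. One can construct in polynomial time a scalar instance of width $W$, with $T=T_0+1$, in which every word satisfies $V(w)\leq1/2$ and
\[
J(w)=\frac12+\frac1{2\bar cT_0}\Big\|\sum_{t=1}^{T_0}x_t(u_t)\Big\|_2^2.
\]
\end{lemma}

\begin{theorem}\label{th:lower}
\leavevmode
\begin{enumerate}
\item For every $T$ and $\delta\leq1/128$, there is $\veps$ such that solving $\mathrm{CP}_\veps$ for \eqref{eq:toy}, for all independent $\xi_t$, requires more than $2^{-16}T/\delta^2$ sampled sequences.
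\item If the $\xi_t$ may be dependent, there is a constant $\delta>0$ for which no polynomial-time algorithm solves $\mathrm{CP}_\veps$ for \eqref{eq:toy} and all $\veps$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item Under rETH, there is $c>0$ such that, for each $W\geq2$, scalar instances of width $W$ with $q=2$ cannot be solved in time $(T/\delta)^{cW}$ times a polynomial in the instance size.
\item Under rETH, scalar instances of width $2$ with $q\leq T/\delta$ cannot be solved in time $(T/\delta)^{o(\Lambda/\log\Lambda)}$ times a polynomial in the instance size.
\end{enumerate}
\end{theorem}
\begin{proof}
1) We use Assouad's method \cite{tsybakov}. Let $\lambda=64\delta\leq1/2$, let $\sigma$ be uniform on $\{\pm1\}^T$, and let $\P(\xi_t=\pm1)=(1\pm\lambda\sigma_t)/(4T)$. Then
\[
V(w)=1-\prod_{t}\Big(1-\frac{1+\lambda\sigma_tu_t}{4T}\Big).
\]
Put $\veps=V(-\sigma)+\delta$, which does not depend on $\sigma$. Call $t$ an error if $u_t=\sigma_t$. Every partial product above is at least $1/2$, so each error increases $V$ by at least $\lambda/(4T)$. A word with at least $T/8$ errors therefore has $V\geq V(-\sigma)+2\delta>\veps$.

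The laws of one sampled sequence for two values of $\sigma$ that differ in one entry have relative entropy
$\frac{\lambda}{2T}\log\frac{1+\lambda}{1-\lambda}\leq2\lambda^2/T$.
If $N\leq T/(16\lambda^2)=2^{-16}T/\delta^2$, Pinsker's inequality shows that each $t$ is an error with probability at least $3/8$. There are then at least $T/8$ errors with probability at least $2/7>1/4$, so the algorithm fails for some $\sigma$.

2) Take a directed graph on $\{0,\dots,T-1\}$. Choose an arc $(i,j)$ uniformly, and set $\xi_i=-1$, $\xi_j=1$, and all other $\xi_t=0$. Then $1-V(w)$ is the fraction of arcs with $u_i=1$ and $u_j=-1$, whose maximum is at least $1/4$. Solving $\mathrm{CP}_\veps$ for all multiples $\veps$ of $\delta$ thus approximates the maximum directed cut within a factor $1-8\delta$. This is NP-hard for a small constant $\delta$ \cite{hastad}.

3) and 4) We pack \eqref{eq:sat} into digits, as in \cite{pw}. Split the rows into $k$ groups of size at most $\lceil d/k\rceil$. Read the entries of each group as the base-$4$ digits of an integer. This defines a linear map $F:\mathbb Z^d\to\mathbb Z^k$, which is injective on $\{0,1,2,3\}^d$.

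Split the variables into $T_0$ groups of size at most $\lceil d/T_0\rceil$, and let $u_t$ be an assignment to group $t$. Let $x_t(u_t)$ be its contribution to $FEy$, and subtract $F\mathbf1$ from $x_1$. Then $Ey=\mathbf1$ exactly when $\sum_tx_t(u_t)=0$. Apply Lemma~\ref{lem:gadget} with $Y=4^{\lceil d/k\rceil}$, and set $\veps=3/4$ and $\delta=1/(24\bar cT_0)$. If \eqref{eq:sat} has a solution, then every word satisfying \eqref{eq:goal} encodes one.

For 3), take $k=W-1$, $T_0=d$, and $\vartheta=1$. For fixed $W$, we have $T/\delta\leq2^{4d/k}d^{O(1)}$. Hence $(T/\delta)^{cW}\leq2^{8cd}d^{O(1)}$, which contradicts rETH if $c<c_0/8$.

For 4), take $k=T_0=\lceil\sqrt{d/\log d}\,\rceil$ and $\vartheta=2k$. Then $q=2^{\lceil d/k\rceil}\leq1/\delta$ and $\Lambda=\Theta(\sqrt{d\log d})$, and the instance has size $2^{O(\Lambda)}$. Since $\Lambda^2/\log\Lambda=\Theta(d)$, the stated running time would be $2^{o(d)}$.
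\end{proof}

Parts 3) and 4) concern time-varying maps. They show that the general bound \eqref{eq:time} has the right order in these two regimes, but they do not exclude a faster method for a particular time-invariant system.

The noise itself is essential. Without it, take $s_0=0$, $s_{t+1}=s_t+a_tu_t$, $u_t\in\{0,1\}$, and a single point as the final safe set. Feasibility is then the NP-complete subset sum problem, already on $\D=[0,1]$.

\section{Conclusions}
For a fixed PWA system with finitely many inputs and a bounded operating region, independent nondegenerate noise makes chance-constrained open-loop control approximable in time polynomial in the horizon and the inverse accuracy. One partition serves all horizons and accuracies, and the sample size is optimal in the worst case.

The degree of the polynomial grows with the number of cells, and hence exponentially with the state dimension. The result is therefore a statement about complexity, and we make no claim about practical running times. It remains open whether a fixed time-invariant system with continuous inputs admits a polynomial-time scheme.

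\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:sample}}
Let $\varphi$ be a function of the disturbance sequence with values in $[0,1]$. Its mean in the recombined system is the average, over all shifts $(k_0,\dots,k_{T-1})\in\{1,\dots,N\}^T$, of
\[
\frac1N\sum_{i=1}^N\varphi\big(\eta_0^{(i+k_0)},\dots,\eta_{T-1}^{(i+k_{T-1})}\big),
\]
with indices taken modulo $N$. For each shift, the $N$ terms are independent and have the true law. By Jensen's inequality, Hoeffding's bound on the moment generating function carries over to the average \cite[Sec.~5]{hoeffding}. A deviation larger than $\delta/8$ thus has probability at most $2e^{-N\delta^2/32}$. Therefore \eqref{eq:e1} fails with probability at most $4q^Te^{-N\delta^2/32}\leq\beta/3$.

Now condition on the data. The $\ell_1$ distance in \eqref{eq:e2} is twice the largest deviation on a union of cells. It therefore suffices to estimate at most $2^K+2$ means to within $\tau/2$ for each of at most $2q^T$ words. By Hoeffding's inequality, this fails with probability at most $4q^T(2^K+2)e^{-M\tau^2/2}\leq\beta/3$. \hfill$\blacksquare$

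\subsection{Proof of Lemma \ref{lem:contr}}
Let $p=5\Xi\geq2$, and let $\|\cdot\|_{L^p}$ denote the $L^p$ norm with respect to the data. Fix $w,a,b,g$. For $a\leq t\leq b$, put
\[
g_t=\hat R^w_{t:b}\,g,\qquad \theta_t=\sup_z\|g_t(z)\|_{L^p}.
\]
We have $\theta_b\leq1$, and we claim that $\theta_t\leq2\kappa\theta_{t+1}$ for $t<b$.

Fix $z$, and put $h=(I-\Pi)g_{t+1}$. Then
\[
g_t(z)=\frac1N\sum_{i=1}^NX_i,\qquad X_i=h\big(f_t(z,u_t,\eta_t^{(i)})\big).
\]
Let $\mathcal F$ be generated by the data of stages $t+1,\dots,T-1$. The function $h$ is determined by $\mathcal F$, and the $\eta_t^{(i)}$ are independent of $\mathcal F$. Hence the $X_i$ are conditionally independent and identically distributed. Minkowski's integral inequality gives $\|h(z')\|_{L^p}\leq2\theta_{t+1}$ for every $z'$, so $\|X_i\|_{L^p}\leq2\theta_{t+1}$.

The conditional mean of $X_i$ is
\[
\bar X=\big(P_{t,u_t}(I-\Pi)g_{t+1}\big)(z).
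\]
By \eqref{eq:res}, this is the integral of $g_{t+1}$ against a deterministic signed measure of norm at most $\kappa$. Thus $\|\bar X\|_{L^p}\leq\kappa\theta_{t+1}$.

Let $\sigma_i$ be independent random signs. Conditional symmetrization, Khintchine's inequality with constant $\sqrt p$, and the triangle inequality in $L^{p/2}$ give
\begin{align*}
\|g_t(z)-\bar X\|_{L^p}&\leq\frac2N\Big\|\sum_i\sigma_iX_i\Big\|_{L^p}\\
&\leq\frac{2\sqrt p}N\Big\|\sum_iX_i^2\Big\|_{L^{p/2}}^{1/2}\leq4\sqrt{\frac pN}\,\theta_{t+1}.
\end{align*}
By Assumption~\ref{as:N}, $4\sqrt{p/N}\leq\delta\leq\kappa$. This proves the claim.

Each admissible $\mu$ is a probability measure that depends only on the data of stages before $a$, so it is independent of $g_a$. Conditioning on those data and using Minkowski's inequality again, we get $\|\mu g_a\|_{L^p}\leq(2\kappa)^{b-a}$. For $b>a$, Markov's inequality yields
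\[
\P\big(|\mu g_a|>(6\kappa)^{b-a}\big)\leq3^{-p(b-a)}\leq e^{-p}.
\]
For $b=a$, \eqref{eq:contr} always holds. The number of choices of $w,a,b,\mu,g$ is at most
\[
q^T(T+1)^2(K+1)(2^K+2)\leq q^{3T}e^{3K}.
\]
Since $q^{3T}e^{3K}e^{-5\Xi}\leq\beta/3$, a union bound completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:merge}}
Put $\nu_i=\hat\mu_{w|i}-\hat\mu_{w'|i}$. The two words share the inputs $u_a,\dots,u_{b-1}$, so we omit the superscript of $\hat R$. For $a\leq i<b$,
\[
\nu_{i+1}=\nu_i\hat P_{i,u_i}=\nu_{i+1}\Pi+\nu_i\hat R_{i,u_i}.
\]
Iterating, and using $\nu_i\Pi=\sum_j\nu_i(\D^{(j)})\rho_j$, we obtain
\begin{equation}\label{eq:tel}
\nu_bg=\nu_a\hat R_{a:b}\,g+\sum_{i=a+1}^b\sum_{j=1}^K\nu_i(\D^{(j)})\,\rho_j\hat R_{i:b}\,g.
\end{equation}
We apply \eqref{eq:contr} to the words obtained by completing $w|b$ and $w'|b$ with the last $T-b$ inputs of $v$.

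If $a=0$, the first term in \eqref{eq:tel} vanishes. Otherwise $a=t-L$, and its absolute value is at most
\[
2\alpha^{-(b-a)}=2\alpha^{-L}\alpha^{t-b}\leq2\alpha^{t-b}\tau.
\]
For $a<i\leq b$, equality of entry $i$ and \eqref{eq:e2} give
\[
\sum_j|\nu_i(\D^{(j)})|\leq\alpha^{t-i}\tau+2\tau\leq3\alpha^{t-i}\tau.
\]
The double sum in \eqref{eq:tel} is therefore bounded in absolute value by
\[
\sum_{i=a+1}^b3\alpha^{t-i}\tau\,(2\alpha)^{-(b-i)}\leq6\alpha^{t-b}\tau.
\]
Adding the two bounds proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:pwa}}
Let $\rho_j$ be the uniform distribution on the $j$th cell, and the point mass for the cell $\{\dagger\}$. The transition law of a longer stage is a mixture of $r$-step transition laws. By convexity of the norm, it suffices to consider $r$ steps. The initial state $\dagger$ gives no error.

Let $\xi\in\R^{rn_\eta}$ collect the $r$ disturbances. Its density belongs to the set $\mathcal P_r$ of $r$-fold products of members of $\mathcal P$. This set is totally bounded, and it is regular if $\mathcal P$ is. Define
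\[
\omega(x)=\sup\big\|(\mathbf1_Qp)(\cdot+\zeta)-\mathbf1_Qp\big\|_1,
\]
where the supremum is over $p\in\mathcal P_r$, convex sets $Q$, and $\|\zeta\|_2\leq x$.

Every line parallel to $\zeta$ meets the symmetric difference of $Q$ and $Q-\zeta$ in length at most $2\|\zeta\|_2$. For a bounded function $p$ supported in a ball of radius $R$, the norm above is thus at most
\[
\|p(\cdot+\zeta)-p\|_1+2\|p\|_\infty(2R)^{rn_\eta-1}\|\zeta\|_2.
\]
Hence $\omega(x)=O(x)$ in the regular case. In general, for any $\lambda>0$, the set $\mathcal P_r$ lies within $L^1$ distance $\lambda$ of a finite set of smooth compactly supported functions. It follows that $\limsup_{x\to0}\omega(x)\leq2\lambda$, so $\omega(x)\to0$ as $x\to0$.

Fix the initial state and the inputs. Along a mode sequence $h$, all states are affine in $\xi$, and the final state is $\Phi_h(\xi)=\Gamma_h\xi+\mathrm{const}$. Let $Q_h$ be the set of $\xi$ for which the trajectory follows $h$ and stays in $\D$. Let $Q_h'\subseteq Q_h$ be the subset on which the final violation bit is $0$. Both sets are convex.

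Write $\Phi_{h\#}$ for the image of a density under the surjective map $\Phi_h$. On the two copies of $\D$, the transition law has the densities
\[
\psi_0=\sum_h\Phi_{h\#}(\mathbf1_{Q'_h}p),\qquad \psi_1=\sum_h\Phi_{h\#}(\mathbf1_{Q_h}p)-\psi_0.
\]
Let $\Gamma_h^+$ be a right inverse of $\Gamma_h$, and let $\gamma=\max_h\|\Gamma_h^+\|_2$. Translating $\xi$ by $\Gamma_h^+y$ translates $\Phi_h(\xi)$ by $y$, and $\Phi_{h\#}$ does not increase $L^1$ norms. Therefore
\[
\sum_{i=0}^1\|\psi_i(\cdot+y)-\psi_i\|_1\leq3m^r\omega(\gamma\|y\|_2).
\]
On a grid of mesh $\Delta$, the $L^1$ distance between $\psi_i$ and its cellwise average is at most
\[
\Delta^{-n}\int_{\|y\|_\infty\leq\Delta}\|\psi_i(\cdot+y)-\psi_i\|_1\,dy.
\]
The left-hand side of \eqref{eq:res} is thus at most $3\cdot2^nm^r\omega(\gamma\sqrt n\,\Delta)$, which is below $\kappa$ for small $\Delta$. In the regular case, $\Delta$ can be taken proportional to $\kappa$. \hfill$\blacksquare$

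\subsection{Proof of Lemma \ref{lem:gadget}}
Let $\Delta=(W-1)/k$, $y_j=1+(j-1)\Delta$, and $I_j=[y_j,y_j+\Delta)$ for $j=1,\dots,k$. All safe sets equal $\D$. Define the matrix $G$ by $G_{ji}=\P(y_i+\eta_t\in I_j)$. If $W=k+1$, then $G=I$. If $W=2$, then $G_{ji}=1/k$ for $j\geq i$ and $G_{ji}=0$ otherwise, so $G^{-1}$ is $k$ times the first-difference matrix. In both cases, $\|G\|_\infty\leq1$ and $\|G^{-1}\|_\infty\leq\vartheta$.

Put $\gamma=1/(4kYT_0)$ and
\[
b_t(u)=\gamma\big(Y\mathbf1+G^{t-1}x_t(u)\big).
\]
This vector is nonnegative, and its entries sum to at most $1/(2T_0)$.

Let $\phi_0=0$, so that $s_1$ is uniform on $[0,1)$. We maintain the property that $s_t$ has the constant density $r_t=1-(t-1)/(2T_0)$ on $[0,1)$, whatever the inputs. For $t\geq1$, define $\phi_t(\cdot,u)$ as follows:
\begin{itemize}
\item each $I_j$ is mapped to $y_j$;
\item disjoint subintervals of $[0,1)$, of lengths $b_{t,j}(u)/r_t$, are mapped to the respective points $y_j$;
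\item a further subinterval of $[0,1)$ is mapped to $-2$, so that the total mass leaving $[0,1)$ is exactly $1/(2T_0)$;
\item all other points are mapped to $0$.
\end{itemize}
With probability $1/2$, the state never leaves $[0,1)$ after time $1$, so $V\leq1/2$.

The vector $\pi_t=(\P(s_t\in I_j))_j$ satisfies $\pi_1=0$ and $\pi_{t+1}=G(\pi_t+b_t(u_t))$. With $S_t=\sum_{i=1}^tx_i(u_i)$, induction gives
\[
\pi_t=\bar\pi_t+\gamma G^{t-1}S_{t-1},
\]
where $\bar\pi_t\in[0,1]^k$ is the value obtained when all $x_i$ vanish. It does not depend on the inputs.

Let $e(s)=(\mathbf1_{I_j}(s))_j$, with $e(\dagger)=0$, and define
\[
c_t(s,u)=\|x_t(u)\|_2^2+\frac2\gamma\,x_t(u)^\top G^{1-t}\big(e(s)-\bar\pi_t\big).
\]
Then $|c_t|\leq kY^2+8k^2Y^2T_0\vartheta^{T_0}\leq\bar c$, and
\[
\E\,c_t(s_t,u_t)=\|S_t\|_2^2-\|S_{t-1}\|_2^2.
\]
Take $\ell_0=0$ and $\ell_t=(1+c_t/\bar c)/(2T_0)$ for $t\geq1$. These costs are nonnegative and normalized, and their expectations sum to the stated value of $J$. All data are rational, with polynomially many bits. \hfill$\blacksquare$

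\end{document}
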